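# Bracketing Metric Entropy Rates and the Komlós–Major–Tusnády Theorem for Convex Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $r>2$, and let $\mathcal F$ be a convex, pointwise separable class of functions with envelope in $\mathcal L^r(P)$ and $\mathcal L^r(P)$-bracketing metric entropy $O(\varepsilon^{-1/\alpha})$. We prove that for $\alpha>1-1/r$ the partial sums indexed by $\mathcal F$ can be approximated by a Kiefer process with almost sure error $o(n^{1/r})$. This is the best possible rate even for a single function with $r$ moments. The statement fails for $\alpha=1-1/r$, and it fails without convexity. For uniformly bounded convex classes with $\mathcal L^2(P)$-bracketing metric entropy $O(\varepsilon^{-1/\alpha})$, $\alpha>1/2$, the worst-case mean error is shown to be of exact order $n^{1/(2\alpha+1)}$. The results apply to balls of weighted Besov spaces on $\mathbb R^d$ under moment conditions.

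**Keywords** Metric entropy with bracketing · Strong invariance principle · Kiefer process · Unbounded function classes · Weighted Besov spaces

## 1 Introduction

Ossiander's theorem [23] states that a class of functions is Donsker if the square root of its $\mathcal L^2(P)$-bracketing metric entropy is integrable. For entropy of order $\varepsilon^{-1/\alpha}$ this means $\alpha>1/2$. Nickl and Pötscher [22] bounded the $\mathcal L^r$-bracketing metric entropy of weighted Besov and Sobolev balls for every $r$, and deduced central limit theorems from the case $r=2$. It is natural to ask what the bounds for $r>2$ say about the Gaussian approximation.

For a single function the answer is classical. If $P|f|^r<\infty$, the centered partial sums of $f(X_i)$ can be coupled with Gaussian partial sums with almost sure error $o(n^{1/r})$. This is due to Komlós, Major and Tusnády [17] and Major [20], and the rate cannot be improved (Breiman [5]). Sakhanenko [27] proved the corresponding moment inequality. For extensions to $\mathbb R^d$ and to Hilbert space see Einmahl [10] and Götze and Zaitsev [13].

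Much less is known under bracketing. Berthet and Mason [4], refining Dudley and Philipp [9], treat uniformly bounded classes with $\mathcal L^2(P)$-bracketing entropy of order $\varepsilon^{-1/\alpha}$ and obtain errors of order $\sqrt n(\log n)^{-\tau}$. Polynomial rates are available for VC-type classes [4, 6]. Dyadic constructions give them under regularity conditions on the law and on the functions; see Massart [21], Koltchinskii [16], Rio [25], and Cattaneo and Yu [7]. The recent preprint [29] finds the exact rate at a fixed sample size for certain smoothness classes. We know of no earlier polynomial rate that rests on bracketing entropy alone.

We show that for *convex* classes (pointwise separable, with envelope in $\mathcal L^r(P)$) the full one-dimensional rate $o(n^{1/r})$ holds as soon as the $\mathcal L^r(P)$-bracketing exponent satisfies $\alpha>1-1/r$. Nothing is assumed about the sample space or the law, and the functions may be unbounded. For $r=2$ the condition would be Ossiander's. The threshold is sharp, and without convexity only logarithmic rates hold in general.

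Section 2 fixes notation. Section 3 contains a coupling inequality for independent observations, the invariance principles, and the lower bounds. Section 4 treats Besov classes. The main analytic estimate is proved in the Appendix.

The proof uses no dyadic partition of the sample space. It bounds the effect of a random change of the variances in a Gaussian sum, and convexity enters through one application of the minimax theorem. Several tools are borrowed:

- adaptive truncation, from [23];
- interpolation with Stein kernels, from [8, 18];
- martingale methods for Gaussian approximation, from [11];
- Gaussian walks in, and projections onto, convex bodies, from discrepancy theory [19, 26];
- the barrier potential of [2], used with random increments as in [24].

## 2 Entropy Numbers and Couplings: Definitions and Basic Properties

Let $\mathcal F$ be a class of measurable real functions on a measurable space $\Omega$, with envelope $F=\sup_{f\in\mathcal F}|f|$. All classes are assumed *pointwise separable*: there is a countable subclass such that every member is a pointwise limit of a sequence from it. We call $\mathcal F$ *absolutely convex* if it is convex and $\mathcal F=-\mathcal F$. The norm of $\mathcal L^r(\mu)$ is $\|\cdot\|_{r,\mu}$, the $L^q$-norm of a random variable is $\|\cdot\|_q$, and $q'=q/(q-1)$. For vectors, $|x|_r$ is the $\ell_r$-norm and $|x|=|x|_2$. Throughout, $g$ is a standard Gaussian vector and $\sigma$ is a vector of independent random signs.

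**Definition 1** The *bracketing entropy number* $e_k(\mathcal F,\|\cdot\|_{r,\mu})$ is the infimum of all $\varepsilon$ such that $\mathcal F$ is covered by $2^{k-1}$ brackets $[l,u]$ with $\|u-l\|_{r,\mu}\le\varepsilon$. We say that $\mathcal F$ satisfies $\mathbf B(r,\alpha)$ under $P$, with constant $L$, if
$$\|F\|_{r,P}\le L\qquad\text{and}\qquad e_k(\mathcal F,\|\cdot\|_{r,P})\le Lk^{-\alpha}\quad(k\ge1).$$

Up to the value of $L$, this says that $F\in\mathcal L^r(P)$ and $H_{[]}(\varepsilon,\mathcal F,\|\cdot\|_{r,P})\lesssim\varepsilon^{-1/\alpha}$, where $H_{[]}$ is the bracketing metric entropy.

**Definition 2** A *coupling* is a probability space carrying i.i.d. $X_1,X_2,\dots$ with law $P$ and i.i.d. $P$-Brownian bridges $\mathbb G_1,\mathbb G_2,\dots$ indexed by $\mathcal F$. We put
$$\mathbb S_m(f)=\sum_{i\le m}(f(X_i)-Pf),\qquad \mathbb K_m=\sum_{i\le m}\mathbb G_i,\qquad \Delta_n=\max_{m\le n}\|\mathbb S_m-\mathbb K_m\|_{\mathcal F}.$$

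*Remark 1* (i) A convex class containing $f_0$ lies in the absolutely convex class $\mathcal F-\mathcal F+[-1,1]f_0$. The entropy number of index $3k$ of the latter is at most $2e_k(\mathcal F,\|\cdot\|_{r,P})+2^{2-k}\|f_0\|_{r,P}$. Under $\mathbf B(r,\alpha)$ we may therefore assume absolute convexity.

(ii) A joint law for countably many coordinates of the two processes extends to a coupling by the transfer theorem [14, Theorem 6.10]. We use this without further comment.

Time is handled by enlarging the class. Let $\mathcal F^{[n]}$ be the absolutely convex hull of the functions $(x,i)\mapsto f(x)\mathbf 1_{\{i\le m\}}$ on $\Omega\times\{1,\dots,n\}$, where $f\in\mathcal F$ and $m\le n$. Let $\mu_n$ be the product of $P$ and counting measure.

**Lemma 1** *Let $n=2^N$ and $0<\alpha<1$. If $\mathcal F$ is absolutely convex and satisfies $\mathbf B(r,\alpha)$ with constant $L$, then $e_k(\mathcal F^{[n]},\|\cdot\|_{r,\mu_n})\le C(r,\alpha)Ln^{1/r}k^{-\alpha}$.*

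*Proof* Let $\mathcal D_h$ be the partition of $\{1,\dots,n\}$ into $2^h$ equal consecutive blocks, and let $h_1=\min(N,\lceil r\log_2k\rceil)$. An initial segment is the union of at most one block from each $\mathcal D_h$, $h\le h_1$, and a remainder inside one block of $\mathcal D_{h_1}$. So every element of $\mathcal F^{[n]}$ has the form
$$\sum_{h\le h_1}\sum_{I\in\mathcal D_h}w_If_I\mathbf 1_I+f',\qquad |f'|\le F\sum_{I\in\mathcal D_{h_1}}w'_I\mathbf 1_I .$$
Here $f_I\in\mathcal F$, the weights are nonnegative with sum at most one on each level, and $f'=0$ if $h_1=N$.

Put $k_h=k(1+h)^{-3}$ and $\nu_I=\lfloor k_hw_I\rfloor+1$. There are at most $2^{(h+1)k_h}$ possible vectors $(\nu_I)_{I\in\mathcal D_h}$. The function $w_If_I$ belongs to $(\nu_I/k_h)\mathcal F$, which is covered by $2^{\nu_I-1}$ brackets of size $2L\nu_I^{1-\alpha}/k_h$. Hence level $h$ is covered by $2^{(h+2)k_h}$ brackets of size at most
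$$\frac{2Ln^{1/r}}{k_h}\Big(2^{-h}\sum_I\nu_I^{r(1-\alpha)}\Big)^{1/r}\le 2Ln^{1/r}\big(k_h^{-1}+k_h^{-\alpha}2^{-h\min(1/r,\,1-\alpha)}\big).$$
Rounding the $w'_I$ in the same way covers $f'$, if present, by $2^{(h_1+1)k_{h_1}}$ brackets of size $2Ln^{1/r}(k_{h_1}^{-1}+2^{-h_1/r})$.

Adding up gives $2^{Ck}$ brackets of size $CLn^{1/r}(k^{-\alpha}+k^{-1}\log^4(2k))$. Small indices are covered by the single bracket $[-F,F]$. □

Next let $V=\mathbb R^D$ carry the maximum norm, and let $W_q$ be the associated Wasserstein distance of order $q>2$. A *test function* is a smooth $\phi:V\to\mathbb R$ whose derivatives of positive order are bounded. Its derivative $D\phi$ is measured in the dual norm.

**Definition 3** For a finite family $(z_i)_{i\in J}$ in $V$ put $G_J=\sum_{i\in J}g_iz_i$. For $a\in\mathbb R^J$ let $N_J(a)$ be the least number such that
$$\Big|E\sum_{i\in J}a_iD^2\phi(G_J)(z_i,z_i)\Big|\le N_J(a)\,\|D\phi(G_J)\|_{q'}$$
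for all test functions $\phi$. Put $\Lambda_J=\|N_J(\sigma)\|_q$.

Gaussian integration by parts shows that $N_J$ is a finite seminorm. If $(a,\Theta)$ is random and independent of $G_J$, and $v>0$, then conditioning, rescaling and Hölder's inequality give
$$\Big|E\sum_{i\in J}a_iD^2\phi(\Theta+\sqrt vG_J)(z_i,z_i)\Big|\le v^{-1/2}\|N_J(a)\|_q\,\|D\phi(\Theta+\sqrt vG_J)\|_{q'}.\tag{1}$$
In particular, $N_{J\cup J'}(a)\le N_J(a)+N_{J'}(a)$ for disjoint $J,J'$. If the $\zeta_i$ are independent and centered with $|\zeta_i|\le c$, then symmetrization and the contraction principle give
$$\|N_J(\zeta)\|_q\le2c\Lambda_J.\tag{2}$$

## 3 Gaussian Approximation under Bracketing

### 3.1 A Coupling Inequality

**Theorem 1** *Let $2<r_-\le r_+<\infty$, and let $q,r_0,r_1,\dots$ belong to $[r_-,r_+]$. Let $X_1,\dots,X_n$ be independent with laws $P_1,\dots,P_n$, and put $\mu=\sum_iP_i$. Let $\mathcal F$ be absolutely convex, and suppose that*
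$$A=\Big(\sum_{j\ge0}a_j^{2/3}\Big)^{3/2}+\|F\|_{q,\mu}<\infty,\qquad a_j=2^{j(1-1/r_j)}e_{2^j}(\mathcal F,\|\cdot\|_{r_j,\mu}).$$
*Then $\mathbb S=\sum_i(\delta_{X_i}-P_i)$ can be coupled with a centered Gaussian process $\mathbb G$ of the same covariance so that*
$$\big\|\,\|\mathbb S-\mathbb G\|_{\mathcal F}\big\|_q\le C(r_-,r_+)\,A .$$

*Proof* Fix $f^1,\dots,f^D\in\mathcal F$, and put $Z_i=(f^1(X_i),\dots,f^D(X_i))\in V$. No constant below depends on $D$ or $n$.

*Step 1: a bound for $\Lambda$.* We show that the family $(Z_i)_{i\le n}$ satisfies
$$\|\Lambda_{\{1,\dots,n\}}\|_q\le CA.\tag{3}$$
After increasing the $a_j$ slightly, we may cover $\mathcal F$ by $2^{2^j-1}$ brackets of $\mathcal L^{r_j}(\mu)$-size at most $\varepsilon_j=a_j2^{-j(1-1/r_j)}>0$. Assign each $f$ to one bracket of each level $j$, and denote the width $u-l$ of that bracket by $w_j$.

The assignments up to level $j$ divide $\mathcal F$ into at most $2^{2^{j+1}}$ cells. Let $\pi_jf$ be a fixed element of the cell of $f$, with $\pi_0f=0$. Put $\theta_j=a_j2^{-j}$ and $\tau(x)=\min\{j:w_j(x)>\theta_j\}$. Since $\theta_j\to0$,
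$$f=f\mathbf 1_{\{\tau=0\}}+\sum_{j\ge0}f_j,\qquad f_j=(\pi_{j+1}f-\pi_jf)\mathbf 1_{\{\tau>j\}}+(f-\pi_{j+1}f)\mathbf 1_{\{\tau=j+1\}},$$
and $|f_j|\le\min(w_j,\theta_j)$.

For a width $w$ of level $j$ put $U(w)=\sum_i\min(1,w(X_i)/\theta_j)^{r_j}$. This is a sum of independent $[0,1]$-valued variables, and its mean is at most $2^j$. So $Ee^{U(w)}\le\exp((e-1)2^j)$. Let $Y$ be the supremum of $1$ and of all the ratios $2^{-j}U(w)$, over all levels and widths. A union bound gives $\Pr(Y>y)\le\sum_je^{2^j(3-y)}$ for $y\ge4$, so all moments of $Y$ are bounded by absolute constants.

Consider the vector $x_j=(f_j(X_i))_{i\le n}$. It satisfies $|x_j|_{r_j}\le Y\varepsilon_j$. It lies in the span of one vector and at most $Y2^{j+1}$ coordinate vectors, all determined by the cell of $f$ at level $j+1$. The term $f\mathbf 1_{\{\tau=0\}}$ is supported on a fixed set of at most $Y$ sample points, and we add it to $x_0$.

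Proposition 1 in the Appendix now applies with $y=4Y$, with $b_j=Ya_j$ for $j\ge1$, and with $b_0=Y(a_0+\max_iF(X_i))$. It gives
$$\Lambda_{\{1,\dots,n\}}\le CY^{5/2}\big(A+\max_iF(X_i)\big).$$
Deleting the $i$-th observation lowers $Y$ by at most one and makes it independent of $X_i$. Hence $E[Y^{5q/2}F(X_i)^q]\le C\,P_iF^q$, and (3) follows.

Now let $\mathcal I_0\subset\mathcal I_1\subset\cdots$, where $\mathcal I_h$ consists of $2^h$ copies of $\{1,\dots,n\}$. To each index attach, independently, two independent copies $Z_i,Z_i'$ of the corresponding vector. From here on $N_J$ and $\Lambda_J$ refer to the family $Y_i=Z_i-Z_i'$. Let $\mathcal I_{h,0}=\mathcal I_h$, and let $\mathcal I_{h,v+1}$ retain each element of $\mathcal I_{h,v}$ independently with probability $1/2$.

We apply (3) to the class $\{f(x)-f(x')\}$, whose entropy numbers are at most twice as large. Deleted observations are moved to an extra point where all functions vanish. The measure is thereby multiplied by $2^{h-v}$, so
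$$\|\Lambda_{\mathcal I_{h,v}}\|_q\le C\big(2^{(h-v)/r_-}+2^{(h-v)/r_+}\big)A.\tag{4}$$

*Step 2: from signs to Gaussian multipliers.* Condition on the $Y_i$, and let
$$\rho(J)=W_q\Big(\sum_J\sigma_iY_i,\ \sum_Jg_iY_i\Big).$$
Let $I\subset J$ contain each index independently with probability $1/2$. Given $I$, we pass through the following four multiplier sequences:
$$\sigma_i,\qquad \mathbf 1_I(i)\sigma_i+\mathbf 1_{J\setminus I}(i)g_i,\qquad \xi_i=\mathbf 1_I(i)\sigma_i+g_i/\sqrt2,\qquad g_i .$$
The first passage costs at most $\rho(J\setminus I)$. By Lemma 3 in the Appendix, the second costs at most $CN_J(\mathbf 1_{J\setminus I}-\frac12)$.

For the third passage, let $U$ be uniform on $[-1,1]$. Then $E[\sigma_i\varphi(\sigma_i+g_i/\sqrt2)]=E\varphi'(U+g_i/\sqrt2)$ for smooth $\varphi$. So $\xi_i$ has the Stein kernel $\tau_i=\frac12+\mathbf 1_I(i)\kappa(\xi_i)$, where $\kappa$ is the density of $U+g_i/\sqrt2$ divided by that of $\sigma_i+g_i/\sqrt2$. Comparing the two densities gives $0\le\kappa\le2e$. When $I$ is also random, the $\tau_i-1$ are independent, centered and bounded.

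By Lemma 3 and (2), the last two costs have $L^q$-norm, with respect to $I$, at most $C\Lambda_J$. We iterate along the sets $\mathcal I_{h,v}$, which are eventually empty. With (4) this gives
$$\|\rho(\mathcal I_h)\|_q\le C\sum_{v\ge0}\|\Lambda_{\mathcal I_{h,v}}\|_q\le C2^{h/r_-}A.\tag{5}$$

*Step 3: the random covariance.* Let $\Sigma=\sum_{i\le n}\operatorname{Cov}Z_i$. Let $\mathcal N_h$ be the centered Gaussian law with covariance $2^{-h}\sum_{\mathcal I_h}Y_iY_i^T$. Almost surely $\mathcal N_h\to N(0,2\Sigma)$ in $W_q$.

Match each $i\in\mathcal I_h$ with a copy $i^*\in\mathcal I_{h+1}\setminus\mathcal I_h$, and exchange $Y_i$ and $Y_{i^*}$ when $\sigma_i=-1$. This preserves the joint law of the $Y$'s and leaves $\mathcal N_{h+1}$ unchanged. It turns $\mathcal N_h$ into the conditional law of
$$2^{-(h+1)/2}\sum_{i\in\mathcal I_h}\big(\sqrt{1+\sigma_i}\,g_iY_i+\sqrt{1-\sigma_i}\,g_{i^*}Y_{i^*}\big).$$
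Lemma 3, subadditivity of $N$, and (4) give $\|W_q(\mathcal N_h,\mathcal N_{h+1})\|_q\le C2^{-h/2}2^{h/r_-}A$. These bounds are summable because $r_->2$. Together with (5),
$$\Big\|W_q\Big(\mathcal L\Big(\sum_{\mathcal I_h}\sigma_iY_i\,\Big|\,Z,Z'\Big),\ N(0,2^{h+1}\Sigma)\Big)\Big\|_q\le C2^{h/r_-}A.\tag{6}$$

*Step 4: conclusion.* Let $S_h=\sum_{\mathcal I_h}(Z_i-EZ_i)$ and $d_h=W_q(S_h,N(0,2^h\Sigma))$. Choosing one of $Z_i,Z_i'$ at random shows that $S_h$ has the law of
$$\tfrac12\sum_{\mathcal I_h}(Z_i+Z_i'-2EZ_i)+\tfrac12\sum_{\mathcal I_h}\sigma_iY_i .$$
The first sum has the law of $S_{h+1}$. By (6), the second can be replaced by an $N(0,2^{h+1}\Sigma)$ vector independent of $(Z,Z')$. Therefore
$$d_h\le\tfrac12d_{h+1}+C2^{h/r_-}A .$$
For fixed $D$ we have $d_h=O(2^{h/2})$. Iteration gives $d_0\le CA$.

Finally, let $f^1,f^2,\dots$ be pointwise dense in $\mathcal F$. The couplings for $D=1,2,\dots$, extended to all coordinates, are tight on $\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}$. Any limit point satisfies the bound on the dense subclass. Since $\sum_ja_j<\infty$, Dudley's entropy integral in $\mathcal L^2(\mu)$ is finite. So $\mathbb G$ has a continuous version, and the bound extends to $\mathcal F$ by dominated convergence. □

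*Remark 2* For i.i.d. observations and $r_j=q=r$, Hölder's inequality turns the bound into
$$C_r\,n^{1/r}\int_0^{2\|F\|_{r,P}}(1+H(\varepsilon))^{1-1/r}\log(2+H(\varepsilon))\,d\varepsilon,\qquad H(\varepsilon)=H_{[]}(\varepsilon,\mathcal F,\|\cdot\|_{r,P}).$$
Apart from the logarithm, this is the $r$-th moment analogue of Ossiander's integral. We do not know whether the logarithm, or the exponent $2/3$ behind it, can be removed.

### 3.2 Strong Invariance Principles

The following is the main result.

**Theorem 2** *Let $2<r<\infty$, and let $\mathcal F$ be a convex class satisfying $\mathbf B(r,\alpha)$ under $P$ for some $\alpha>1-1/r$. Then there is a coupling such that*
$$\Delta_n=o(n^{1/r})\quad\text{almost surely}.$$

*Proof* We may assume that $\mathcal F$ is absolutely convex and that $\alpha<1$. We construct independent couplings on consecutive blocks of lengths $n=2^v$. It suffices to make the maximal error within block $v$ almost surely $o(M)$, where $M=n^{1/r}$. Let
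$$\mathcal F_v=\{f\mathbf 1_{\{F\le M\}}:f\in\mathcal F\},\qquad \mathcal F_v'=\{f\mathbf 1_{\{F>M\}}:f\in\mathcal F\}.$$

Choose $\rho\in(r,\alpha r+1)$, so that $\alpha r/\rho>1-1/\rho$. Define $\delta_v\geq0$ by $\delta_v^\rho=nM^{-\rho}P(F^\rho\mathbf 1_{\{F\le M\}})$. Then $\sum_v\delta_v^\rho\le CPF^r<\infty$. Using either the envelope or the given brackets clipped to $[-M,M]$, we get
$$n^{1/\rho}e_k(\mathcal F_v,\|\cdot\|_{\rho,P})\le CM\min(\delta_v,k^{-\alpha r/\rho})\le CM\delta_v^\eta k^{-(1-\eta)\alpha r/\rho}.$$
Fix $\eta\in(0,1)$ so small that $(1-\eta)\alpha r/\rho>1-1/\rho$, and put $q=\rho/\eta$. Then also
$$n^{1/q}\|F\mathbf 1_{\{F\le M\}}\|_{q,P}\le M\delta_v^\eta .$$

Apply Theorem 1 with $r_j=\rho$ to the observations $(X_i,i)$ and the class $\mathcal F_v^{[n]}$, using Lemma 1. The resulting Gaussian process has the covariance of $(\mathbb K_m(f))$. The maximal error over $\mathcal F_v$ has $L^q$-norm at most $CM\delta_v^\eta$. Since $\sum_v\delta_v^{\eta q}<\infty$, this error is almost surely $o(M)$.

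Extend the bridges to $\mathcal F\cup\mathcal F_v'$, and put $p_v=nP(F>M)$. Then $\sum_vp_v<\infty$. So almost surely only finitely many blocks contain an observation with $F>M$. The centering term is at most
$$nP(F\mathbf 1_{\{F>M\}})\le M\,P(F^r\mathbf 1_{\{F>M\}})=o(M).$$

For the Gaussian part, Hölder's inequality gives $e_k(\mathcal F_v',\|\cdot\|_{2,P})\le L(p_v/n)^{1/2-1/r}k^{-\alpha}$. We use Lévy's inequality, Dudley's bound, and the equivalence of Gaussian moments. They show that, for every finite $t\geq1$,
$$\Big\|\max_{m\le n}\|\mathbb K_m\|_{\mathcal F_v'}\Big\|_t\le C_tMp_v^{1/2-1/r}.$$
Take $t=(1/2-1/r)^{-1}$. The Borel–Cantelli lemma shows that this term is almost surely $o(M)$ too. □

The class $[-1,1]f$ satisfies $\mathbf B(r,\alpha)$ for every $\alpha$ when $P|f|^r<\infty$. Theorem 2 thus contains the one-dimensional theorem of [17, 20], which was not used in the proof.

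We next give bounds in mean, including the range below the threshold.

**Theorem 3** *Let $\mathcal F$ be convex, $\alpha>1/2$ and $n\ge2$.*

1. *If $\mathbf B(r,\alpha)$ holds for some $2<r<\infty$, there is a coupling with*
$$\|\Delta_n\|_r\le C\begin{cases}n^{1/r}&\text{for }\alpha>1-1/r,\\ n^{1/r}(\log n)^{3/2}&\text{for }\alpha=1-1/r,\\ n^{1-\alpha}&\text{for }\alpha<1-1/r.\end{cases}$$
2. *If $F\le1$ and $\mathbf B(2,\alpha)$ holds, then for every finite $q\geq1$ there is a coupling with $\|\Delta_n\|_q\le Cn^{1/(2\alpha+1)}$.*

*The constants depend only on $\alpha$, $L$, and $r$ or $q$.*

*Proof* We may assume that $n$ is a power of two and that $\mathcal F$ is absolutely convex. We apply Theorem 1 to $\mathcal F^{[n]}$ with Lemma 1, and write $k=2^j$.

In Part 1 we may assume $\alpha<1$, and we take $q=r$. Any $r_j\le r$ gives $a_j\le Cn^{1/r_j}k^{1-1/r_j-\alpha}$. In the first case take all $r_j=r$. In the other two cases take $r_j=r$ for $k\le n$. For $k>n$ take a fixed $r_j\in(2,r)$ with $1-1/r_j<\alpha$. Summation gives the three bounds.

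In Part 2 put $r_*=2\alpha+1$ and $k_*=n^{1/r_*}$. We may assume $q\ge r_*$. Clipping the brackets shows that $\mathbf B(\rho,2\alpha/\rho)$ holds for all $\rho\ge2$. Hence, for $r_j>\max(2,2\alpha)$,
$$a_j\le Ck_*(k/k_*)^{1-r_*/r_j}.$$
Take $r_j=r_*+1$ for $k\le k_*$, and a fixed $r_j\in(\max(2,2\alpha),r_*)$ for $k>k_*$. The bounds then decay geometrically on both sides of $k_*$. The envelope term is at most $Cn^{1/q}\le Ck_*$. □

### 3.3 Optimality

The lower bounds use only that the empirical measure is nonnegative. This obstruction is studied in [29]; an earlier lower bound for classes of sets is due to Beck [3].

**Lemma 2** *Let $\psi_1,\dots,\psi_k:\Omega\to[0,1]$ have disjoint supports. Suppose that $nP\psi_a\le1$ and $nP\psi_a^2\ge c_0>0$ for all $a$, and that $n\ge2/c_0$. Suppose the absolutely convex hull of $\mathcal F$ contains $h\sum_{a\in I}\psi_a$ for every $I\subset\{1,\dots,k\}$, where $h>0$. Then, in every coupling, $\|\mathbb S_n-\mathbb K_n\|_{\mathcal F}\ge chk$ with probability at least $1-C/k$. The constants $c,C>0$ depend only on $c_0$.*

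*Proof* We have $\mathbb S_n(\psi_a)\ge-1$. Choosing $I=\{a:\mathbb K_n(\psi_a)<-1\}$ shows that the norm is at least $hR$, where
$$R=\sum_a(-\mathbb K_n(\psi_a)-1)_+ .$$
Each $\mathbb K_n(\psi_a)$ has variance at least $c_0/2$, so $ER\ge2ck$ for some $c>0$. The covariance matrix of these variables is bounded by the identity. The Gaussian Poincaré inequality gives $\operatorname{Var}R\le k$, and Chebyshev's inequality completes the proof. □

**Theorem 4** *In each case below, the lower bound holds for every coupling, with probability tending to one.*

1. *Let $1/2<\alpha<1$, let $P$ be uniform on $[0,1]$, and let $\mathcal F$ be the unit ball of the Hölder space of order $\alpha$. Then $\mathbf B(r,\alpha)$ holds for all $r$, and $\Delta_n\ge cn^{1-\alpha}$.*
2. *Let $\alpha>1/2$, let $P\{a\}$ be proportional to $a^{-(2\alpha+1)}$ on $\mathbb N$, and let $\mathcal F=\{f:|f|\le1\}$. Then $\mathbf B(2,\alpha)$ holds, and $\Delta_n\ge cn^{1/(2\alpha+1)}$.*
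3. *For every $\alpha>1/2$ there is a uniformly bounded, countable, non-convex class on $[0,1]$ that satisfies $\mathbf B(r,\alpha)$ for all $r$ under the uniform law, and for which $\Delta_n\ge c\sqrt n(\log n)^{-\alpha}$.*

*Proof* In Part 1 the entropy bound holds even in sup-norm [15]. Apply Lemma 2 to $n$ smooth bumps of width $1/n$, with $h=cn^{-\alpha}$.

In Part 2 put $r_*=2\alpha+1$. For $a\le k$, divide the range of $f(a)$ into $\lceil(k/a)^{r_*}\rceil$ equal intervals. For $a>k$, use the whole range. This gives $e^{Ck}$ brackets of squared size at most $Ck^{1-r_*}=Ck^{-2\alpha}$. Apply Lemma 2 with $h=1$ to the indicators of the points $a\in[k,2k)$, where $k=\lceil n^{1/r_*}\rceil$.

In Part 3 take the functions $(\log(j+2))^{-\alpha}\mathrm{wal}_j$, $j\ge0$, where $\mathrm{wal}_j$ are the Walsh functions. The sup-norm entropy of this class is $O(\varepsilon^{-1/\alpha})$. Let $k\in[n,2n)$ be a power of two. The indicator of a union of dyadic intervals of length $1/k$ is a combination of the first $k$ Walsh functions, and its coefficients have $\ell_1$-norm at most $\sqrt k$. So Lemma 2 applies with $h=k^{-1/2}(\log(k+2))^{-\alpha}$. □

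Part 1 shows that Theorem 2 fails at $\alpha=1-1/r$, and that the rate $n^{1-\alpha}$ in Theorem 3 is exact. Part 2 shows that the rate $n^{1/(2\alpha+1)}$ is exact. Part 3 shows that convexity cannot be dropped. At $\alpha=1-1/r$ a logarithmic gap remains between Theorems 3 and 4.

## 4 Applications to Besov Classes

Let $\langle x\rangle=(1+|x|^2)^{1/2}$. As in [22], $\mathsf B^s_{pq}(\mathbb R^d,\langle x\rangle^\beta)$ is the space of continuous $f$ for which $f\langle x\rangle^\beta$ has finite Besov norm. In this section $q$ denotes the Besov index.

**Corollary 1** *Let $1\le p,q\le\infty$, $s>d/p$, $\beta\in\mathbb R$, $\gamma>0$ and $2<r<\infty$. Let $\mathcal F$ be the unit ball of $\mathsf B^s_{pq}(\mathbb R^d,\langle x\rangle^\beta)$, and put $\alpha=\min(s/d,\ \gamma/d+1/p)$. Consider the moment condition*
$$\|\langle x\rangle^{\gamma-\beta}\|_{r,P}<\infty.\tag{7}$$

1. *Let $\alpha>1-1/r$. Then every $P$ satisfying (7) admits a coupling with $\Delta_n=o(n^{1/r})$ almost surely. There are also couplings with $\|\Delta_n\|_r\le Cn^{1/r}$, uniformly over any family of laws on which the norm in (7) is bounded.*
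2. *Let $\alpha<1-1/r$ and $\gamma\ge\beta$. Then there is a $P$ satisfying (7) such that $n^{-1/r}\Delta_n\to\infty$ in probability for every coupling.*

*Proof* The class is relatively compact for locally uniform convergence, hence pointwise separable. For Part 1 we may lower $\gamma$ slightly, so that $\gamma\ne s-d/p$ and still $\alpha>1-1/r$. Corollary 1 and Proposition 3 of [22] then give $\mathbf B(r,\alpha)$, with a constant controlled by the norm in (7). Theorems 2 and 3 apply.

For Part 2, suppose first that $s/d<1-1/r$. Let $P$ be uniform on the unit cube. Apply Lemma 2 to an order of $n$ smooth bumps of width of order $n^{-1/d}$, with $h=cn^{-s/d}$. The error is at least $cn^{1-s/d}$.

Otherwise $\gamma/d+1/p<1-1/r$. Let $P$ have density proportional to $\langle x\rangle^{-d-m}$, where $m>r(\gamma-\beta)\ge0$, so that (7) holds. Put $R=C_0n^{1/(d+m)}$ with $C_0$ large. Place disjoint translates of a smooth bump at the lattice points with $R\le|x|\le2R$. Any sum of these bumps has weighted Besov norm at most $CR^{\beta+d/p}$, by comparison with a Sobolev norm of integer order larger than $s$.

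Lemma 2 gives an error of at least $cR^{d-d/p-\beta}$. At $m=r(\gamma-\beta)$, the inequality $(d-d/p-\beta)/(d+m)>1/r$ is equivalent to $\gamma/d+1/p<1-1/r$. It therefore holds for slightly larger $m$. □

The hypotheses of Part 1 are those of the Donsker theorem [22, Corollary 5], with $2$ replaced by $r$. Part 1 extends to weighted Sobolev, Hölder and Triebel balls through the embeddings in [22, Sect. 3.3].

*Remark 3* It was conjectured in [22] that the unit ball of $\mathsf B^s_{2q}(\mathbb R)$, $s>1/2$, is not a uniform Donsker class. The same bumps confirm this. Let $P$ be uniform on $\{1,\dots,k\}$, and let $\psi$ be a smooth bump supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. The ball contains all the functions $ck^{-1/2}\sum_{a\le k}\pm\psi(\cdot-a)$. Their $\mathcal L^2(P)$-norms tend to zero as $k\to\infty$, while the expected supremum of the bridge over them tends to $c\sqrt{2/\pi}$. This contradicts the uniform pregaussianity required in [12].

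## Appendix

We keep the notation of Definition 3. A *Stein kernel* of a real random variable $\xi$ is a function $\tau$ with $E[\xi\varphi(\xi)]=E[\tau(\xi)\varphi'(\xi)]$ for all bounded smooth $\varphi$ with bounded derivative.

**Lemma 3** *Let $\xi_i$, $i\in J$, be independent with bounded Stein kernels $\tau_i$, and let $c>0$. Then*
$$W_q\Big(\sum_J\xi_iz_i,\ \sqrt c\,G_J\Big)\le\frac{\pi}{2\sqrt c}\,\big\|N_J\big((\tau_i(\xi_i)-c)_i\big)\big\|_q .$$

*Proof* Let $\mu_t$ be the law of $\Theta_t=\sin t\sum_J\xi_iz_i+\sqrt c\cos t\,G_J$, for $0\le t\le\pi/2$. Integration by parts gives
$$\frac d{dt}E\phi(\Theta_t)=\sin t\cos t\;E\sum_i(\tau_i(\xi_i)-c)D^2\phi(\Theta_t)(z_i,z_i).$$
By (1), this is at most $b\|D\phi(\Theta_t)\|_{q'}$ in absolute value, where $b=c^{-1/2}\|N_J(\tau-c)\|_q$.

Apply the Hahn–Banach theorem in $L^{q'}(d\mu_t\,dt)$. It shows that $(\mu_t)$ solves the continuity equation for a velocity field $v$ with $\iint\|v\|^q\,d\mu_t\,dt\le\frac\pi2b^q$. By the superposition principle [1, Theorem 8.2.1], the $\mu_t$ are the marginals of a random integral curve of $v$. Its endpoints give the required coupling, by Hölder's inequality. □

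**Proposition 1** *Let $q,r_0,r_1,\dots\in[r_-,r_+]\subset(2,\infty)$, let $y\ge1$, and let $b_j>0$. For $z_1,\dots,z_n\in V$ let*
$$K=\{(\ell(z_i))_{i\le n}:\ \ell\in V^*,\ \|\ell\|\le1\}.$$
*Suppose every $x\in K$ is a sum $\sum_{j\ge0}x_j$ with the following properties:*

- *$|x_j|_{r_j}\le b_j2^{-j(1-1/r_j)}$;*
- *$x_j$ lies in one of at most $\exp(y2^j)$ fixed subspaces of dimension at most $y2^j$.*

*Then*
$$\Lambda_{\{1,\dots,n\}}\le C(r_-,r_+)\,y^{3/2}\Big(\sum_jb_j^{2/3}\Big)^{3/2}.$$

The proof halves the index set repeatedly, and we prepare it with three lemmas. Assume the series converges. Fix $l\ge0$ and a set $J$ with $|J|\le2^l$, and restrict all vectors to $J$. For $x\in\mathbb R^J$ put
$$\|x\|_K=\Big\|\sum_Jx_iz_i\Big\|=\max_{x'\in K}\langle x,x'\rangle .$$
For $0\le j\le l$ put
$$t_j=24\sqrt y\sum_{i\ge j}b_i2^{(l-i)(1/2-1/r_i)},\qquad w_j=(1+l-j)^{-2}.$$
Thus $t_j$ decreases in $j$, $w_j$ increases, and $\sum_jw_j\le2$.

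**Lemma 4** *We have $E\|g\|_K\le t_0$. For $1\le j\le l$, the Euclidean distance from $g$ to $\{\|\cdot\|_K\le t_j\}$ has second moment at most $Cy2^j$.*

*Proof* By Hölder's inequality on $J$, the components satisfy
$$|x_i|\le\rho_i:=b_i2^{-i/2}2^{(l-i)(1/2-1/r_i)}.$$
Let $R_i$ be the largest length of the projection of $g$ onto one of the subspaces of level $i$. Gaussian concentration gives $ER_i\le3\sqrt{y2^i}$. The first claim follows from $\|g\|_K\le\sum_iR_i\rho_i$.

The sum $\sum_{i<j}x_i$ lies in one of at most $\exp(y2^j)$ subspaces of dimension at most $y2^j$. The corresponding maximal length $R$ satisfies $ER\le3\sqrt{y2^j}$. For every $x\in K$,
$$\langle g,x\rangle\le R|x|+R',\qquad R'=\sum_{i\ge j}(R+R_i)\rho_i,$$
and $ER'\le t_j/4$. Since $K$ is convex and compact, the minimax theorem gives
$$\min_{|u|\le R}\|g-u\|_K=\max_{x\in K}\big(\langle g,x\rangle-R|x|\big)\le R'.$$
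By Markov's inequality, the distance in question has median at most $12\sqrt{y2^j}$. It is a 1-Lipschitz function of $g$, so concentration completes the proof. □

Let $(\phi_\sigma)$ be test functions indexed by $\sigma\in\{\pm1\}^J$, with $\|D\phi_\sigma(G_J)\|_{q'}\le1$. The norm here is taken over both $\sigma$ and $g$. Put $\psi_\sigma(x)=\phi_\sigma(\sum_Jx_iz_i)$. Let $B$ be a standard Brownian motion in $\mathbb R^J$, independent of $\sigma$, and put
$$H_s=E[\nabla^2\psi_\sigma(B_1)\mid\sigma,B_s].$$
The next lemma approximates this Hessian in trace norm by matrices of low rank. The point is that the approximating subspaces are independent of $\sigma$.

**Lemma 5** *Let $0<\epsilon\le1/2$. There are a random time $\theta\in[0,\epsilon]$, independent of $(\sigma,B)$, and orthogonal projections $0=Q_{-1}\le Q_0\le\dots\le Q_l=I$, determined by $(\sigma,\theta,(B_s)_{s\le\theta})$, with the following properties. The family $(Q_j)$ is independent of $\sigma$, and for $0\le j\le l$*
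$$E\operatorname{rank}Q_j\le Cy2^j,\qquad E\|(I-Q_{j-1})H_\theta\|_{\rm tr}\le C\epsilon^{-1/2}t_j/w_j .$$

*Proof* Let $\Pi_0$ be the identity map. For $j\ge1$ let $\Pi_j$ be the Euclidean projection onto $\{\|\cdot\|_K\le t_j\}$. These maps are odd, and their Jacobians are almost everywhere symmetric and between $0$ and $I$. Put
$$\Pi=\sum_{j=0}^l\frac{w_j}{t_j}\Pi_j .$$
By Lemma 4 and the equivalence of Gaussian moments, $\|\Pi(g)\|_K$ has $L^q$-norm at most $C$.

Let $\mathsf P_v$ be the heat semigroup. For a predictable process $O_s$ of orthogonal matrices and $s\le\epsilon$, put
$$\tilde B_s=(2\epsilon)^{-1/2}\int_0^sO\,dB,\qquad M_s=\mathsf P_{1-s/2\epsilon}\Pi(\tilde B_s),\qquad \Gamma_s=\mathsf P_{1-s/2\epsilon}\nabla\Pi(\tilde B_s).$$
Given $\sigma$, the process $\tilde B$ is a scaled Brownian motion, whatever $O$ is. Hence $\tilde B$ is independent of $\sigma$.

The martingale $M$ starts at zero, and $\|M_\epsilon\|_K$ has $L^q$-norm at most $C$ by Jensen's inequality. The martingale $E[\nabla\psi_\sigma(B_1)\mid\sigma,B_s]$ has differential $H_s\,dB_s$. Itô's isometry and Hölder's inequality give
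$$(2\epsilon)^{-1/2}E\int_0^\epsilon\operatorname{tr}(H_s\Gamma_sO_s)\,ds=E\langle\nabla\psi_\sigma(B_1),M_\epsilon\rangle\le C .$$

Take a fine uniform grid in $[0,\epsilon]$. At each grid point choose $O$, by polar decomposition, so that $\operatorname{tr}(H\Gamma O)=\|\Gamma H\|_{\rm tr}$. Keep $O$ constant until the next grid point. For $s\le\epsilon$, the matrices $H_s$ and $\Gamma_s$ are bounded Lipschitz functions of $(s,B_s)$ and $(s,\tilde B_s)$. So the discretization error tends to zero with the mesh. If $\theta$ is uniform on the left endpoints of a sufficiently fine grid, then
$$E\|\Gamma_\theta H_\theta\|_{\rm tr}\le C\epsilon^{-1/2}.\tag{8}$$

Write $\Gamma_\theta=\sum_j(w_j/t_j)(I-\chi_j)$, where
$$\chi_j=\mathsf P_v\nabla(\mathrm{id}-\Pi_j)(\tilde B_\theta),\qquad v=1-\theta/2\epsilon\ge1/2.$$
Then $0\le\chi_j\le I$ and $\chi_0=0$. Gaussian integration by parts, Bessel's inequality and Lemma 4 give
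$$E\|\chi_j\|_{\rm HS}^2\le2E|g-\Pi_j(g)|^2\le Cy2^j .$$

For $0\le j\le l$, let $Q_{j-1}$ be the spectral projection of $\Gamma_\theta$ for the eigenvalues below $w_j/(2t_j)$. These projections increase with $j$, and $Q_{-1}=0$. Nonzero vectors $x$ in the range of $Q_{j-1}$ satisfy $\langle\chi_jx,x\rangle>|x|^2/2$. So the rank of $Q_{j-1}$ is at most $4\|\chi_j\|_{\rm HS}^2$. The last projection $Q_l=I$ has rank at most $2^l$. Finally,
$$\|(I-Q_{j-1})H_\theta\|_{\rm tr}\le(2t_j/w_j)\|\Gamma_\theta H_\theta\|_{\rm tr},$$
and (8) applies. □

**Lemma 6** *Let $Q_0,\dots,Q_l$ be random orthogonal projections, independent of $\sigma$, with $E\operatorname{rank}Q_j\le\kappa2^j$ for some $\kappa\ge1$. Let $0<\delta<1$, and put*
$$\lambda_j=128\,\kappa\,\delta^{-1}w_j^{-2}2^{(j-l)/2}.$$
*There is a random set $J'\subset J$, determined by $\sigma$ and $(Q_j)$, such that:*

1. *given $J'$, the signs $\sigma_i$, $i\in J'$, are independent and uniform;*
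2. *$\Pr(|J'|>2^{l-1})\le\delta$;*
3. *the matrix $T=\operatorname{diag}(\sigma_i\mathbf 1_{\{i\notin J'\}})$ satisfies $\|Q_jTQ_j\|_{\rm op}\le2\lambda_j$ for all $j$.*

*Proof* We reveal the signs one at a time, in an adaptive order. Let $J'$ be the set of indices not yet revealed, and let $T$ be the diagonal matrix of revealed signs. A barrier $u$ starts at $1$ and increases by $\eta=2^{-l}$ at each step, so $u\le2$ throughout. Define
$$\Phi=\sum_{j=0}^l\sum_\pm\frac{w_j}{\kappa2^j}\operatorname{tr}\big(u\mp\lambda_j^{-1}Q_jTQ_j\big)^{-1}.$$
The $j$-th operators act on the range of $Q_j$, and zero projections are omitted. Initially $E\Phi\le4$. We stop as soon as $|J'|\le2^{l-1}$ or $\Phi>4/\delta$.

Suppose we have not stopped, and that all the operators above are positive definite. For each $j$ and each sign put $R=(u+\eta\mp\lambda_j^{-1}Q_jTQ_j)^{-1}$. Let $p_i$ be the $i$-th column of $Q_j$. The quantity
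$$\sum_{j,\pm}w_j\Big(\frac{p_i^TRp_i}{\operatorname{tr}R}+\frac{p_i^TR^2p_i}{\operatorname{tr}R^2}\Big)$$
has sum at most $8$ over all $i\in J$. So it is at most $16\eta$ for some $i\in J'$. We reveal the first such index.

Since $\operatorname{tr}R\le4\kappa2^j/(\delta w_j)$, this index satisfies
$$a:=\frac{p_i^TRp_i}{\lambda_j}\le\tfrac122^{(j-l)/2},\qquad b:=\frac{p_i^TR^2p_i}{\lambda_j}\le\tfrac18\,\eta\,2^{(l-j)/2}\operatorname{tr}R^2 .$$
Because $a<1$, positive definiteness is preserved for either value of $\sigma_i$. By the Sherman–Morrison formula, the new trace has conditional mean
$$\operatorname{tr}R+\frac{ab}{1-a^2}\le\operatorname{tr}R+\eta\operatorname{tr}R^2\le\operatorname{tr}\big(u\mp\lambda_j^{-1}Q_jTQ_j\big)^{-1}.$$
Thus $\Phi$ is a nonnegative supermartingale, and the maximal inequality gives Part 2. Part 3 follows from positive definiteness and $u\le2$. Part 1 holds because no decision depends on an unrevealed sign. □

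*Proof of Proposition 1* Put $L_l=\max_{|J|\le2^l}\Lambda_J$ and $L_{-1}=0$. Fix $J$ with $|J|\le2^l$, and fix $0<\epsilon\le1/2$. By duality and the martingale property, $\Lambda_J$ is the supremum of
$$E\operatorname{tr}(\operatorname{diag}(\sigma)H_0)=E\operatorname{tr}(\operatorname{diag}(\sigma)H_\theta)$$
over the families $(\phi_\sigma)$ considered before Lemma 5. Apply Lemma 5, and then Lemma 6 with $\kappa=Cy$ and $\delta=4^{-q}$. We split $\operatorname{diag}(\sigma)$ into $T$ and the part supported on $J'$.

For the first part, use the identity
$$Q_jHQ_j-Q_{j-1}HQ_{j-1}=Q_j\big[(I-Q_{j-1})H+Q_{j-1}H(I-Q_{j-1})\big]Q_j .$$
Summing over $j$ and using the symmetry of $H_\theta$, we obtain
$$E|\operatorname{tr}(TH_\theta)|\le\sum_{j=0}^l4\lambda_j\,E\|(I-Q_{j-1})H_\theta\|_{\rm tr}\le C\epsilon^{-1/2}y\sum_{j=0}^lw_j^{-3}2^{(j-l)/2}t_j .$$
Insert the definition of $t_j$. The coefficient of $b_i$ in the last sum is at most $C\sqrt y(1+l-i)^62^{-(l-i)/r_i}$ for $i\le l$. For $i>l$ it is at most $C\sqrt y\,2^{-(i-l)(1/2-1/r_i)}$. So, for some $\eta>0$ depending only on $r_-$ and $r_+$,
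$$E|\operatorname{tr}(TH_\theta)|\le C\epsilon^{-1/2}c_l,\qquad c_l=y^{3/2}\sum_{i\ge0}2^{-\eta|l-i|}b_i .$$

For the second part, condition on $\sigma$, on $\theta$, and on $B$ up to time $\theta$. Then $J'$ is fixed, and the remaining increment of $B$ has variance $1-\theta\ge1-\epsilon$ in each coordinate. By (1) and Hölder's inequality,
$$\Big|E\sum_{i\in J'}\sigma_i(H_\theta)_{ii}\Big|\le(1-\epsilon)^{-1/2}\|N_{J'}(\sigma)\|_q .$$
By Parts 1 and 2 of Lemma 6,
$$\|N_{J'}(\sigma)\|_q=\|\Lambda_{J'}\|_q\le L_{l-1}+\tfrac14(L_l-L_{l-1}).$$

Since $(1-\epsilon)^{-1/2}\le1+\epsilon$, the two parts together give
$$L_l\le C\epsilon^{-1/2}c_l+(1+\epsilon)\big(L_{l-1}+\tfrac14(L_l-L_{l-1})\big).$$
Rearranging,
$$L_l\le(1+2\epsilon)L_{l-1}+C\epsilon^{-1/2}c_l .$$
At level $l$ choose $\epsilon=\epsilon_l=c_l^{2/3}/(2\sum_mc_m^{2/3})$. Then $\prod_l(1+2\epsilon_l)\le e$, and therefore
$$\sup_lL_l\le C\sum_l\epsilon_l^{-1/2}c_l\le C\Big(\sum_lc_l^{2/3}\Big)^{3/2}\le Cy^{3/2}\Big(\sum_ib_i^{2/3}\Big)^{3/2}.$$
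This completes the proof. □

## References

1. Ambrosio, L., Gigli, N., Savaré, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edn. Birkhäuser, Basel (2008)
2. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**, 1704–1721 (2012)
3. Beck, J.: Lower bounds on the approximation of the multivariate empirical process. Z. Wahrsch. Verw. Gebiete **70**, 289–306 (1985)
4. Berthet, P., Mason, D.M.: Revisiting two strong approximation results of Dudley and Philipp. In: High Dimensional Probability. IMS Lecture Notes, vol. 51, pp. 155–172 (2006)
5. Breiman, L.: On the tail behavior of sums of independent random variables. Z. Wahrsch. Verw. Gebiete **9**, 20–25 (1967)
6. Cattaneo, M.D., Masini, R.P., Underwood, W.G.: Higher-order Yurinskii coupling. arXiv:2611.41795 (2026)
7. Cattaneo, M.D., Yu, R.R.: Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191 (2024)
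8. Chatterjee, S.: A new approach to strong embeddings. Probab. Theory Relat. Fields **152**, 231–264 (2012)
9. Dudley, R.M., Philipp, W.: Invariance principles for sums of Banach space valued random elements and empirical processes. Z. Wahrsch. Verw. Gebiete **62**, 509–552 (1983)
10. Einmahl, U.: Extensions of results of Komlós, Major, and Tusnády to the multivariate case. J. Multivar. Anal. **28**, 20–68 (1989)
11. Eldan, R., Mikulincer, D., Zhai, A.: The CLT in high dimensions: quantitative bounds via martingale embedding. Ann. Probab. **48**, 2494–2524 (2020)
12. Giné, E., Zinn, J.: Gaussian characterization of uniform Donsker classes of functions. Ann. Probab. **19**, 758–782 (1991)
13. Götze, F., Zaitsev, A.Yu.: Estimates for the rate of strong approximation in Hilbert space. Sib. Math. J. **52**, 628–638 (2011)
14. Kallenberg, O.: Foundations of Modern Probability, 2nd edn. Springer, New York (2002)
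15. Kolmogorov, A.N., Tihomirov, V.M.: ε-entropy and ε-capacity of sets in function spaces. In: AMS Translations, Series 2, vol. 17, pp. 277–364 (1961)
16. Koltchinskii, V.I.: Komlós–Major–Tusnády approximation for the general empirical process and Haar expansions of classes of functions. J. Theor. Probab. **7**, 73–118 (1994)
17. Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent RV's and the sample DF. I, II. Z. Wahrsch. Verw. Gebiete **32**, 111–131 (1975); **34**, 33–58 (1976)
18. Ledoux, M., Nourdin, I., Peccati, G.: Stein's method, logarithmic Sobolev and transport inequalities. Geom. Funct. Anal. **25**, 256–306 (2015)
19. Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. **44**, 1573–1582 (2015)
20. Major, P.: The approximation of partial sums of independent RV's. Z. Wahrsch. Verw. Gebiete **35**, 213–220 (1976)
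21. Massart, P.: Strong approximation for multivariate empirical and related processes, via KMT constructions. Ann. Probab. **17**, 266–291 (1989)
22. Nickl, R., Pötscher, B.M.: Bracketing metric entropy rates and empirical central limit theorems for function classes of Besov- and Sobolev-type. J. Theor. Probab. **20**, 177–199 (2007)
23. Ossiander, M.: A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab. **15**, 897–919 (1987)
24. Reis, V., Rothvoss, T.: Linear size sparsifier and the geometry of the operator norm ball. In: Proc. ACM–SIAM Symposium on Discrete Algorithms, pp. 2337–2348 (2020)
25. Rio, E.: Local invariance principles and their application to density estimation. Probab. Theory Relat. Fields **98**, 21–45 (1994)
26. Rothvoss, T.: Constructive discrepancy minimization for convex sets. SIAM J. Comput. **46**, 224–234 (2017)
27. Sakhanenko, A.I.: Estimates in an invariance principle. Trudy Inst. Mat. (Novosibirsk) **5**, 27–44 (1985)
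28. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996) [for the standard symmetrization, contraction and Gaussian inequalities used above]
29. The positivity barrier in empirical-to-Gaussian approximation. Preprint, arXiv:2612.19842 (2026)
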